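# The Dynamics That Linearize in Signature Space Are Nowhere Dense

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of the SigLasso estimator of Bleistein, Fermanian, Jannot and Guilloux (2023) concern controlled differential equations whose signature expansion has a prescribed radius of convergence. These authors ask what this class of vector fields can approximate. We prove that, in every target dimension and with two or more channels, its predictions stay a positive distance away from those of an open and dense set of vector fields. For a scalar target we find the exact order of this distance. Over a small ball of radius $\kappa$ in $C^s$, its largest value is of order $\kappa(\kappa/\log(1/\kappa))^s$. The lower bounds place no limit on the derivatives of the approximating field or on the size of its expansion. Latent coordinates remove the obstruction, and $O(\log\log(1/\varepsilon))$ of them give accuracy $\varepsilon$.

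## 1. Introduction

A drug concentration drives the size of a tumour, and mobility drives hospital admissions. In such problems a target $y_t\in\mathbb R^p$ responds to features $x_t\in\mathbb R^d$. A common model is the controlled differential equation (CDE)
$$dy_t=\sum_{j=1}^d F_j(y_t)\,dx^{(j)}_t. \tag{1}$$
Bleistein et al. (2023) expand its solution in the signature of $x$ and estimate the coefficients by a Lasso. Let $\Lambda_k(F)$ be the size of the largest coefficient of order $k$. Their oracle inequality is governed by their Assumption 3,
$$\sum_{k\ge0}\frac{d^k\Lambda_k(F)}{k!}<\infty. \tag{2}$$
Their conclusion leaves the approximation properties of this class of fields as an open problem.

Density would give the usual route to a more general theorem: replace the true field by a member of the class, and add the approximation error to the bound. Density is also plausible. The value of the sum in (2) is unrestricted, so (2) essentially prescribes a radius of convergence, and ordinary power series with a prescribed radius approximate every continuous function on an interval.

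**Contributions.** We show that density fails, and we measure the failure.

1. For all $p\ge1$ and $d\ge2$, the fields whose predictions cannot be approximated form an open and dense set in the uniform norm (Theorem 3.5).
2. For $p=1$, the setting in which the SigLasso bound is stated, we find the worst-case error on small $C^s$ balls up to constants (Theorem 3.8).
3. For $p=1$, an approximable field must be analytic in a natural coordinate near the initial state, apart from at most two points. Non-approximable fields are therefore dense even in the $C^\infty$ topology (Theorem 3.9).

We also show that a few latent coordinates restore approximation (Proposition 3.10).

**Related works.** Signature expansions of analytic systems converge on short paths (Fliess, 1981). The closest result on condition (2) is due to Fermanian et al. (2021), who verify it for recurrent networks with small weights. Beauchard et al. (2020) give a smooth field with a divergent expansion, and note that a change of coordinates repairs their example. These results concern one given field, whereas a lower bound on approximation must exclude all nearby fields at once.

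Signature models with free coefficients are universal (Levin et al., 2013). Horvath et al. (2026) prove approximation rates for them, and Abi Jaber et al. (2026) prove sharp truncation rates under a growth condition on the coefficients. Bleistein and Guilloux (2024) bound the approximation error of neural CDEs, on which (2) is not imposed. We know of no earlier lower bound for approximation by the class (2).

Our first argument adapts Bang's (1953) method for quasianalytic functions. The idea that analyticity in time limits instability appears in Maldacena et al. (2016) and Parker et al. (2019), and in complex geometry in Zaffran (2008). Our second argument builds a minimal realization in the spirit of Sussmann (1977), and applies the curvature inequality of Fiala (1941) and Hartman (1964) to it.

**Overview.** Section 2 defines the class, Section 3 states the results, and Section 4 gives an explicit example. The supplementary material contains all proofs.

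## 2. Model and Assumptions

### 2.1. Paths and Solution Maps

Fix $p\ge1$, $d\ge2$, $0<L<1$ and $y_0\in\mathbb R^p$. The first channel is a clock. A path is *admissible* if it is piecewise linear, has Euclidean length at most $L$, and has a nondecreasing first coordinate. Paths whose clock pauses are limits of paths whose clock increases strictly, so by continuity their inclusion changes nothing below.

We write $|x|=\sum_j\int|dx^{(j)}|$, so admissible paths satisfy $|x|<\sqrt d$. The straight path with increment $t$ in channel $j$ is denoted by $[t]_j$. Juxtaposition denotes concatenation, and an *axis path* is a finite concatenation of such segments.

Let $\phi^F_x(y)$ be the endpoint of (1) started at $y$, and put $\Psi_F(x)=\phi^F_x(y_0)$. Let $\mathcal V$ be the space of smooth fields $F=(F_1,\dots,F_d)$ that are bounded together with each of their derivatives. The norm $\|F\|_{C^s}$ is the largest supremum norm of a partial derivative of order at most $s$ of some $F_j$.

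### 2.2. Linearizable Fields

For a smooth field $G$ and a word $I$ in the letters $1,\dots,d$, the differential products are defined by
$$\Phi^{\emptyset}(y)=y,\qquad \Phi^{jI}(y)=D\Phi^I(y)\,G_j(y).$$
Put $\Lambda_k(G)=\max_{|I|=k}\|\Phi^I(y_0)\|$. The signature coefficient $S^I(x)$ is the iterated integral of $dx^{(i_1)}_{t_1}\cdots dx^{(i_k)}_{t_k}$ over $t_1<\dots<t_k$.

**Definition 2.1.** The class $\mathcal A$ consists of the smooth fields $G$ that satisfy (2) and whose solution exists along every admissible path, with
$$\Psi_G(x)=\sum_I S^I(x)\,\Phi^I(y_0). \tag{3}$$

Identity (3) is the linearization on which SigLasso rests. We require it explicitly because (2) only sees the derivatives of $G$ at $y_0$. It follows from (2) when $\Lambda_k$ is a supremum over a region containing the trajectories, as in Fermanian et al. (2021). Our lower bounds hold for all of $\mathcal A$, and our upper bounds use fields that satisfy this stronger condition.

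### 2.3. The Approximation Problem

We compare fields through their predictions:
$$\delta(F,G)=\sup_{x\text{ admissible}}\|\Psi_F(x)-\Psi_G(x)\|,\qquad \operatorname{bias}(F)=\inf_{G\in\mathcal A}\delta(F,G).$$
An estimator that returns a field of $\mathcal A$ has uniform prediction error at least $\operatorname{bias}(F)$, whatever the amount of data. For $F\in\mathcal V$, Grönwall's lemma gives
$$\delta(F,G)\le C_F\|F-G\|_\infty, \tag{4}$$
where $C_F$ depends only on $d$ and the Lipschitz constant of $F$. Lower bounds on the bias therefore also bound the uniform distance to $\mathcal A$.

**Example 2.2.** Let $p=1$ and $F_j=c_j\varphi$, with $\varphi>0$. Then $\Psi_F(x)=g(\sum_jc_j\int dx^{(j)})$, where $g'=\varphi(g)$ and $g(0)=y_0$. Approximate $g$ in $C^1$ on a large interval by a polynomial $P$ with $P(0)=y_0$. The field $G_j=c_jP'\circ P^{-1}$, extended smoothly, has a finite expansion. Hence $\operatorname{bias}(F)=0$, however large or oscillatory $\varphi$ is. The obstructions below come from the interaction of two channels.

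## 3. Theoretical Guarantees

### 3.1. Mathematical Setup

Every $G\in\mathcal A$ satisfies $\Lambda_k(G)\le B\,k!\,d^{-k-1}$ for some $B$. We have no control on $B$, so our obstructions must not depend on it. We first move this estimate from $y_0$ to the reachable states.

**Lemma 3.1.** *Let $G\in\mathcal A$, and let $x$ be admissible with Euclidean length less than $L$. For every word $I$ of length $k$,*
$$\Phi^I(\Psi_G(x))=\sum_JS^J(x)\Phi^{JI}(y_0),\qquad \|\Phi^I(\Psi_G(x))\|\le B\,k!\,2^{k+1}.$$

The next definition describes a bistable mechanism with two available thresholds.

**Definition 3.2.** A field $G$ has a *switch of cost $\ell$* in an open set $U$ if there are a compact set $Q\subset U$, an affine function $h$, and axis paths $w_\pm$ with $|w_\pm|\le\ell$, such that the following hold.

- **(S1)** The trajectories driven by $w_\pm$ from $Q$ stay in $U$ and end in the interior of $Q$.
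- **(S2)** For all $y\in Q$,
$$\begin{aligned}h(y)\le-1&\Rightarrow h(\phi^G_{w_-}(y))<-1,& h(y)\ge0&\Rightarrow h(\phi^G_{w_-}(y))>1,\\ h(y)\le0&\Rightarrow h(\phi^G_{w_+}(y))<-1,& h(y)\ge1&\Rightarrow h(\phi^G_{w_+}(y))>1.\end{aligned}$$
- **(S3)** An orbit segment of some $G_j$ runs from $\{h<-1\}$ to $\{h>1\}$ in the interior of $Q$.

The paths $w_\pm$ are a device of the proof and need not be admissible.

### 3.2. Main Results in Any Dimension

The radius of convergence alone limits the rate at which confined trajectories separate.

**Lemma 3.3.** *Let $G$ be smooth, with $\|\Phi^I(y)\|\le A\,|I|!\,R^{-|I|}$ for all $y\in U$ and all $I$. Let $\gamma:[-1,1]\to U$ solve $\gamma'=\tau G_j(\gamma)$ for some $j$ and some $\tau>0$. There is a constant $C$ such that*
$$\sup_\alpha\big\|\partial_\alpha\,\phi^G_x(\gamma(\cos\alpha))\big\|\le C(1+|x|)\exp(e|x|/R)$$
*for every axis path $x$ whose trajectories from $\gamma([-1,1])$ stay in $U$.*

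The constant $A$ does not enter the exponential rate. A switch, on the other hand, can run a binary search on its initial state, and so doubles the sensitivity at each use. Comparing the two rates gives a criterion that is stable under approximation.

**Lemma 3.4.** *Let $F\in\mathcal V$ have a switch of cost $L/8$ in a ball $B(z_*,r)$. Suppose there are admissible axis paths $x_z$, for $z\in\bar B(z_*,3r)$, with*
$$|x_z|\le L/2,\qquad\|\Psi_F(x_z)-z\|\le r/2.$$
*Suppose that they use a fixed sequence of channels, with increments continuous in $z$. Then $\operatorname{bias}(F)>0$.*

A uniformly small perturbation can insert such a switch into any field.

**Theorem 3.5 (Nowhere density).** *For all $p\ge1$ and $d\ge2$, the set $\{F\in\mathcal V:\operatorname{bias}(F)>0\}$ is open and dense in $(\mathcal V,\|\cdot\|_\infty)$.*

### 3.3. Sharp Results for a Scalar Target

A cheap switch requires a large Lipschitz constant. For $p=1$, a finer obstruction applies to fields of arbitrarily small norm. If $G_1(y_0)\ne0$, define
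$$g(u)=\Psi_G([u]_1),\qquad f(u)=\frac{G_2(g(u))}{G_1(g(u))},\qquad 0\le u\le L.$$
The function $g$ is strictly monotone. In the coordinate $u=g^{-1}(y)$, the first two channels act by $du=dx^{(1)}+f(u)\,dx^{(2)}$. We call $f$ the *profile* of $G$, and put $T=L/16$.

Example 2.2 shows that $g$ is essentially free. The profile obeys a universal bound.

**Lemma 3.6.** *Let $p=1$, $G\in\mathcal A$ and $G_1(y_0)\neq0$. Then $g$ and $f$ extend holomorphically to $|u|<2$. Let $\Pi$ be the set of complex numbers $P$ with $|P|<1$ such that $g(\cdot+P)=g$ and $f(\cdot+P)=f$ on $|u|<1$. This set is finite and contains $0$. Moreover:*

*(a) With $dm$ denoting planar Lebesgue measure,*
$$\int_{|u|<1/2}\frac{2|f'|^2}{(1+|f|^2)^2}\,dm\le4\pi\,\#\Pi.$$

*(b) For any disjoint open discs in $|u|<L/4$ with real centres, the spherical areas of their images under $f$ sum to at most twice the area of the sphere.*

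**Lemma 3.7.** *In the setting of Lemma 3.6, let $0<a\le1$. Suppose that $|f|\ge a$ on a subset of $[0,T]$ of measure at least $a$. Then $f$ has at most $C_{\rm abs}\log(2/a)$ zeros in $[0,T]$, where $C_{\rm abs}$ is an absolute constant.*

So a linearizable field has room for only $O(\log(1/a))$ oscillations of amplitude $a$. This limit determines the approximation rate.

**Theorem 3.8 (Exact approximation rate).** *Let $p=1$, and let $s\ge1$ be an integer. There are $c,C,\kappa_0>0$, depending only on $s,d,L$, such that for $0<\kappa\le\kappa_0$,*
$$c\,\kappa\Big(\frac{\kappa}{\log(1/\kappa)}\Big)^s\le\sup_{F\in\mathcal V,\ \|F\|_{C^s}\le\kappa}\operatorname{bias}(F)\le C\,\kappa\Big(\frac{\kappa}{\log(1/\kappa)}\Big)^s.$$
*The upper bound holds for every $p$, with constants that also depend on $p$.*

The upper bound is attained by a low-pass filter, for which the sum (2) is at most $\|y_0\|+1$. Allowing this sum to be arbitrarily large therefore gains only a constant factor.

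**Theorem 3.9 (Limits of linearizable fields).** *Let $p=1$ and $F\in\mathcal V$, with $F_1(y_0)\ne0$. If $\operatorname{bias}(F)=0$, then the profile of $F$ is real analytic on $(0,T)$, except at two points at most. Consequently, fields of positive bias are dense in $\mathcal V$ for the $C^\infty$ topology.*

### 3.4. Latent Coordinates

The preceding results use the fact that the target is the whole state, as in the model of Bleistein et al. (2023). They do not bound the error of a signature model with free coefficients. A slight enlargement of the state is in fact enough.

**Proposition 3.10.** *Let $F\in\mathcal V$ and $0<\varepsilon<1/4$. There is a polynomial field on $\mathbb R^q$, with*
$$q\le p\log_2\log(1/\varepsilon)+O_F(1),$$
*that is linearizable at $(y_0,\dots,y_0)$ and whose last $p$ coordinates approximate $\Psi_F$ within $\varepsilon$ on admissible paths.*

## 4. An Example

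Consider a bistable target with additive forcing,
$$dy_t=\lambda(y_t-y_t^3)\,dt+\lambda\,dx^{(2)}_t,\qquad y_0=0,$$
with the drift cut off smoothly outside $[-10,10]$. The time-one map of $\dot y=y-y^3$ is
$$\varphi(y)=\frac{y}{\sqrt{y^2+(1-y^2)e^{-2}}}.$$
It is odd and increasing, and it satisfies
$$\varphi(1/4)>1/2,\qquad|\varphi|<2. \tag{5}$$
Take $Q=[-2,2]$, $h(y)=2y$ and $w_\pm=[\mp1/(4\lambda)]_2[1/\lambda]_1$. By (5), these form a switch of cost $5/(4\lambda)$ in $(-3,3)$, with $j=2$ in (S3). Lemma 3.4 applies with $r=3$ and $x_z=[z/\lambda]_2$ as soon as $\lambda\ge18/L$. For these $\lambda$, no sequence of linearizable scalar fields recovers the predictions of this equation.

## 5. Conclusion

The guarantees of SigLasso cannot be extended to general dynamics by approximating the vector field within the class (2). A generic field leaves a positive error in every dimension, and for scalar targets its worst-case size on small smoothness balls is now known up to constants. We have not proved a matching lower rate for $p\ge2$. We also do not know whether a number of latent coordinates independent of $\varepsilon$ could suffice.

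# Supplementary Material

## A. Mathematical details

### A.1. Taylor expansions

Along a solution, $d\Phi^I(y_t)=\sum_j\Phi^{jI}(y_t)\,dx^{(j)}_t$. Iterating this identity gives
$$\Big\|\Phi^I(\phi_x(y))-\sum_{|J|<m}S^J(x)\Phi^{JI}(y)\Big\|\le\frac{|x|^m}{m!}\max_{|J|=m}\sup_t\|\Phi^{JI}(y_t)\|. \tag{6}$$
The same proof applies to any family of functions with $d\theta_I=\sum_j\theta_{jI}\,dx^{(j)}$, even for complex $x$.

We have $\sum_{|J|=m}|S^J(x)|\le|x|^m/m!$. For $|x|<\rho$, the binomial series then gives
$$\sum_J|S^J(x)|\,(|J|+k)!\,\rho^{-|J|-k-1}\le k!\,(\rho-|x|)^{-k-1}. \tag{7}$$
By the chain rule,
$$\Phi^{i_1\cdots i_k}(y)=\partial_{t_1}\cdots\partial_{t_k}\big|_{t=0}\ \phi_{[t_1]_{i_1}\cdots[t_k]_{i_k}}(y). \tag{8}$$

Finally, let a function $h$ and vector fields $X_j$ be holomorphic on a complex ball of radius $\sigma$ about $z$, and bounded there by $H$ and $M$ respectively. Applying Cauchy's estimate $k$ times, and shrinking the radius by $\sigma/k$ each time, gives
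$$|X_{i_1}\cdots X_{i_k}h(z)|\le H(Mk/\sigma)^k\le H\,k!\,(eM/\sigma)^k. \tag{9}$$

### A.2. Two classical theorems

**The Fiala–Hartman inequality** (Fiala, 1941; Hartman, 1964; Shiohama and Tanaka, 1989; see also Bérard and Castillon, 2014). Consider a smooth, connected, complete, noncompact Riemannian surface with curvature $K$. For almost every $r$, the length of the boundary of a ball $B(o,r)$ is at most
$$\int_0^r\Big(2\pi\chi(B(o,s))-\int_{B(o,s)}K\,dA\Big)ds.$$
The Euler characteristic $\chi$ of a ball is at most $1$. Hence, for every $r$,
$$\int_0^r\int_{B(o,s)}K\,dA\,ds\le2\pi r. \tag{10}$$

**Montel's theorem, in Carathéodory's form.** A family of meromorphic functions on a disc is normal if each member omits three values whose mutual spherical distances exceed a common positive constant.

## B. Proofs

### B.1. Proof of Lemma 3.1

For small $t_1,\dots,t_k\ge0$, the path $x[t_1]_{i_1}\cdots[t_k]_{i_k}$ is admissible. By (3) and Chen's identity, the endpoint of the solution along it is
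$$\sum_J\sum_{n_1,\dots,n_k\ge0}S^J(x)\,\frac{t_1^{n_1}\cdots t_k^{n_k}}{n_1!\cdots n_k!}\,\Phi^{Ji_1^{n_1}\cdots i_k^{n_k}}(y_0).$$
This series converges absolutely when $|x|+\sum_m|t_m|<d$. Differentiating once in each variable at $0$ and using (8) proves the identity. The bound follows from (7), because $d-|x|>d-\sqrt d>1/2$. ∎

### B.2. Proof of Lemma 3.3

Parametrize $x$ on $[0,|x|]$ so that $\sum_i|\dot x^{(i)}|=1$. Let $y_t(\alpha)$ be the solution started at $\gamma(\cos\alpha)$. Fix $n\ge0$ and put
$$v_I(t)=\frac1\pi\int_0^\pi\Phi^I(y_t(\alpha))\cos(n\alpha)\,d\alpha,\qquad b_I(t)=\frac{R^k\|v_I(t)\|}{2A\,k!\,e^k},\qquad k=|I|.$$
Then $b_I\le e^{-k}$ and $\dot v_I=\sum_i\dot x^{(i)}v_{iI}$.

*Step 1: decay at time zero.* The $m$th derivative of $\Phi^I\circ\gamma$ is $\tau^m\Phi^{j^mI}\circ\gamma$. Since $(m+k)!\le2^{m+k}m!\,k!$, its norm is at most $A\,k!(2/R)^k\,m!(2\tau/R)^m$.

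Thus $\Phi^I\circ\gamma$ extends holomorphically to the $R/(4\tau)$-neighbourhood of $[-1,1]$, where it is bounded by $2A\,k!(2/R)^k$. Shifting the contour in the Fourier integral gives
$$\|v_I(0)\|\le2A\,k!(2/R)^ke^{-cn},$$
with $c>0$ depending only on $R/\tau$. As $2<e$, we obtain $b_I(0)\le e^{-cn}$ for every $I$.

*Step 2: propagation.* Let $b(t)=\max\{e^{-cn},\sup_Ib_I(t)\}$. Only words with $k\le cn$ matter, so $b$ is the maximum of finitely many Lipschitz functions. The equation for $v_I$ gives
$$|\dot b_I|\le\frac{e(k+1)}R\,b\quad\text{almost everywhere.}$$
At almost every time, either $\dot b=0$, or $\dot b=\dot b_I$ for a word with $b_I=b$. For such a word $b\le e^{-k}$, that is, $k\le\log(1/b)$.

The function $\beta=1+\log(1/b)$ therefore satisfies $\dot\beta\ge-(e/R)\beta$ and $\beta(0)=1+cn$. With $\omega=\exp(-e|x|/R)$, this yields
$$\|v_\emptyset(|x|)\|\le2eA\,e^{-cn\omega}.$$

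*Step 3: the derivative.* We have bounded the $n$th Fourier coefficient of the even function $\alpha\mapsto y_{|x|}(\alpha)$. Take $N=\lceil4(c\omega)^{-1}\log(e/\omega)\rceil$. Then
$$\sum_{n>N}ne^{-cn\omega}\le C\omega^{-2}e^{-cN\omega/2}\le C.$$
So the Fourier tail beyond $N$ and its derivative are bounded independently of $x$. Since $\|y_{|x|}\|\le A$, the remaining trigonometric polynomial is also bounded independently of $x$. Bernstein's inequality bounds its derivative by $CN\le C'(1+|x|)/\omega$. ∎

### B.3. Proof of Lemma 3.4

Suppose that $\delta=\delta(F,G)$ can be made arbitrarily small with $G\in\mathcal A$. Put $B'=\bar B(z_*,2r)$.

*Step 1: the field $G$ reaches every point of $B'$.* We use the fixed-point argument of Brunovský and Lobry (1975). Let $\delta\le r/2$ and $y\in B'$. The continuous map $z\mapsto y+z-\Psi_G(x_z)$ sends $\bar B(z_*,3r)$ into itself. By Brouwer's theorem, $y=\Psi_G(x_z)$ for some $z$.

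By Lemma 3.1, the field $G$ satisfies the hypothesis of Lemma 3.3 on $B'$ with $R=1/2$.

*Step 2: the flows are close.* Let $y=\Psi_G(x_z)\in B'$ and $0\le t\le L/2$. The path $x_z[t]_j$ is admissible, so
$$\|\phi^G_{[t]_j}(y)-\phi^F_{[t]_j}(y)\|\le\delta+\|\phi^F_{[t]_j}(\Psi_F(x_z))-\phi^F_{[t]_j}(y)\|\le C\delta. \tag{11}$$
Here and in the rest of this step, constants depend only on $F$.

For negative increments, put $y'=\phi^G_{[-t]_j}(y)$. As long as $y'\in B'$, inequality (11) at $y'$ gives $\|y-\phi^F_{[t]_j}(y')\|\le C\delta$. Hence
$$\|\phi^F_{[-t]_j}(y)-y'\|\le C'\delta.$$
If the backward trajectory of $F$ stays in $B(z_*,3r/2)$ and $C'\delta<r/2$, the backward trajectory of $G$ cannot reach $\partial B'$. It then exists and satisfies this estimate throughout.

Now induct on the finitely many segments of the paths in (S1)–(S3), subdividing them if necessary. The corresponding trajectories of $G$ converge uniformly to those of $F$ as $\delta\to0$. The three conditions require compact sets to be mapped into open sets. So $G$ has a switch of cost $\ell=L/8$ once $\delta$ is small. Fix such a $G$.

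*Step 3: binary search.* Let $\gamma$ parametrize the orbit segment of $G$ in (S3). For each $m$, we construct a concatenation $x^m$ of $m$ paths from $\{w_-,w_+\}$ and an interval of length $\pi2^{-m}$. They have the property that
$$\alpha\mapsto h\big(\phi^G_{x^m}(\gamma(\cos\alpha))\big)$$
is below $-1$ at one end of the interval and above $1$ at the other.

For $m=0$, take $[0,\pi]$. If the value at the midpoint is nonnegative, append $w_-$ and keep the half containing the negative end. Otherwise append $w_+$ and keep the other half. Condition (S2) preserves the property, and (S1) keeps all trajectories from $\gamma$ inside $B'$.

The mean value theorem and Lemma 3.3 now give
$$2^m\le C(1+m\ell)\exp(2em\ell)\qquad\text{for all }m,$$
with $C$ independent of $m$. Hence $\log2\le2e\ell<e/4$. This is false, since $e/4<0.68<\log2$. ∎

### B.4. Proof of Theorem 3.5

Openness follows from (4). For density, fix $F\in\mathcal V$ and $\varepsilon>0$. We make three modifications, each of uniform size $O(\varepsilon)$, after which Lemma 3.4 applies.

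*Step 1: locally constant fields.* Using a cutoff function, arrange that $F_1\equiv v_1\ne0$ and $F_2\equiv v_2$ on a small open ball $B_0$ about $y_0$.

*Step 2: reachability.* Choose $\tau>0$ with $(p+1)\tau\le L/4$ and $z_*:=y_0+(p+1)\tau v_1\in B_0$. Choose a basis $b_1,\dots,b_p$ of $\mathbb R^p$ whose vectors lie within $\varepsilon$ of $v_2$.

For $m=1,\dots,p$, modify $F_2$ so that it equals $b_m$ near $y_0+m\tau v_1$. Use small disjoint neighbourhoods that stay away from $z_*$. For small $t\in\mathbb R^p$, the admissible path
$$[\tau]_1[t_1]_2\cdots[\tau]_1[t_p]_2[\tau]_1$$
leads to $z_*+\sum_mt_mb_m$. For some $r>0$, this gives paths $x_z$ as in Lemma 3.4 with $\Psi_F(x_z)=z$. We may also assume that $F_1=v_1$ and $F_2=v_2$ on $B(z_*,r)$.

*Step 3: a switch.* Use affine coordinates in which $z_*=0$ and $v_1$ is the first basis vector. Let $V$ be smooth, supported in $[-5,5]^p$, and equal on $[-4,4]^p$ to
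$$V(y)=(y_1-y_1^3,\,-y_2,\dots,-y_p).$$
Choose $a>0$ with $a\|V\|_\infty\le\varepsilon$. By (4), we may take $a$ so small that every perturbation of size $a\|V\|_\infty$ changes $\Psi_F$ by at most $r/2$.

Consider first the pair $X_1=v_1$, $X_2=v_2+aV$ on $\mathbb R^p$. For $y\in[-3,3]^p$ and small $t$, the loop
$$[t]_2[10]_1[-t]_2[-10]_1$$
sends $y$ to $y+taV(y)+O(t^2)$, because its third segment is run outside the support of $V$. Let $w$ consist of $n$ copies of this loop with $t=1/(an)$. By convergence of Euler's method, $\phi^X_w$ tends to the time-one map of $V$ as $n\to\infty$, uniformly on $[-9/4,9/4]^p$. That map is
$$y\mapsto(\varphi(y_1),\,y_2/e,\dots,y_p/e),$$
with $\varphi$ as in Section 4.

For large $n$, inequality (5) shows that $Q=[-2,2]^p$, $h(y)=2y_1$ and $w_\pm=[\mp1/4]_1\,w$ form a switch for $X$. Condition (S3) holds with $j=1$. This switch has some cost $\ell_0$ and lies in some bounded open set $U_0$.

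Finally, add $aV(y/\sigma)$ to $F_2$. The size of this perturbation does not depend on $\sigma$. For small $\sigma$, scaling both states and paths by $\sigma$ gives a switch in $\sigma U_0\subset B(z_*,r)$ of cost $\sigma\ell_0\le L/8$. Lemma 3.4 shows that the modified field has positive bias. ∎

### B.5. Proof of Lemma 3.6

We use words in the letters $1$ and $2$ only. Complex trajectories may leave the domain of the coordinate $u$, so we first build a surface on which they can be continued.

*Step 1: the surface.* Let $\mathcal W$ be the set of families $\theta=(\theta_I)$ of the form
$$\theta_{i_1\cdots i_k}=(X_{i_1}\cdots X_{i_k}h)(z).$$
Here $h$ is a nonconstant holomorphic function near $z\in\mathbb C$, and $X_1,X_2$ are holomorphic vector fields that do not both vanish at $z$.

Since $h$ is nonconstant, $X_j(z)\ne0$ holds exactly when $\theta_{jI}\ne0$ for some $I$. In that case, use the complex time $u$ of $X_j$ as a coordinate. The points near $z$ then give the families
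$$E_j^u\theta=\Big(\sum_{n\ge0}\theta_{j^nI}\frac{u^n}{n!}\Big)_I.$$
This parametrization depends only on $\theta$. It is locally injective, because one of its coordinates has nonzero derivative.

Any two representations of $\theta$ are thus locally reparametrizations of the same curve. They define compatible charts, which make $\mathcal W$ a complex manifold of dimension one. It is Hausdorff, since the holomorphic functions $\theta\mapsto\theta_I$ separate points. The fields $X_1,X_2$ are well defined on $\mathcal W$ by $X_j\theta_I=\theta_{jI}$, and they have no common zero.

*Step 2: large discs.* Suppose that $X_j(\theta)\ne0$ and $|\theta_I|\le A\,|I|!\,\rho^{-|I|}$ for all $I$. The functions $h_I(u)=(E_j^u\theta)_I$ are then holomorphic for $|u|<\rho$, and $h_I'=h_{jI}$.

Let $i$ be the other letter and put $q=h_i/h_j$. The identities $h_{iI}=qh_I'$ hold near $0$, hence on the whole disc. At each point some derivative $h_{j^n}'$ is nonzero, so $q$ has no pole. The fields $\partial_u$ and $q\partial_u$, with the function $h_\emptyset$, therefore represent $E_j^u\theta$. So $u\mapsto E_j^u\theta$ is a local biholomorphism from $|u|<\rho$ into $\mathcal W$.

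Now put $o=(\Phi^I(y_0))_I$. As $d\ge2$, we have $|o_I|\le B\,k!\,2^{-k-1}$, where $k=|I|$. Lemma 3.1 gives $(E_1^uo)_I=\Phi^I(g(u))$ for $0\le u<L$.

Since $p=1$, we have $\Phi^{2I}=(G_2/G_1)\Phi^{1I}$ along $g$. The identities $h_{2I}=(h_2/h_1)h_I'$ therefore hold near $0$, which shows that $o\in\mathcal W$. It follows that $g=h_\emptyset$ and $f=q$ extend holomorphically to $|u|<2$. The set $\Pi$ is finite, because $g(P)=g(0)$ for $P\in\Pi$ and $g$ is nonconstant.

Let $W$ be the connected component of $o$. It is a Riemann surface, second countable by Radó's theorem. It is noncompact, because $\theta_\emptyset$ is a nonconstant holomorphic function. Equip $W$ with the metric
$$ds^2=\frac{|dz|^2}{|X_1|^2+|X_2|^2}.$$
In a chart of the kind just constructed, its curvature form is
$$K\,dA=\tfrac12\Delta\log(1+|q|^2)\,dm=\frac{2|q'|^2}{(1+|q|^2)^2}\,dm\ge0. \tag{12}$$
This is the pullback, under the meromorphic function $X_2/X_1$, of the spherical area form of total mass $2\pi$.

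*Step 3: the closed unit ball about $o$ is compact.* Let $\theta(t)$, for $0\le t<\tau\le1$, be a unit-speed geodesic from $o$. Write its velocity as $c_1X_1+c_2X_2$, with smooth coefficients satisfying $|c_1|^2+|c_2|^2=1$. Then
$$\dot\theta_I=c_1\theta_{1I}+c_2\theta_{2I},\qquad|c_1|+|c_2|\le\sqrt2.$$
On each compact time interval, (9) gives $|\theta_I(t)|\le C^{k+1}k!$. So the remainder in (6) tends to zero over all sufficiently short steps. Applying (7) step by step yields
$$|\theta_I(t)|\le B\,k!\,(2-\sqrt2\,t)^{-k-1}\le B\,k!\,2^{k+1}. \tag{13}$$
In particular, each $\theta_I(t)$ is Lipschitz and has a limit $\theta_I^*$ as $t\to\tau$.

By (6) and (13), the Taylor expansion run backwards from $\tau$ recovers $\theta(t)$ when $\tau-t<1/4$. If $\theta^*_I$ vanished for all nonempty $I$, the same would hold for $\theta(t)$, which is impossible in $\mathcal W$. Hence $\theta^*_{jI}\ne0$ for some $j$ and $I$.

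By (13), there are $r\in(0,1/4)$ and $c>0$ such that $|(E_j^u\theta(t))_{jI}|\ge c$ for $|u|\le r$ and all $t$ near $\tau$. On these discs, $q=h_{iI}/h_{jI}$ is bounded uniformly in $t$.

After time $t$, the geodesic is the image under $u\mapsto E_j^u\theta(t)$ of the solution of $\dot u=c_j+c_iq(u)$ started at $0$. For $t$ close enough to $\tau$, this solution stays in $|u|\le r$ until time $\tau$. The geodesic thus stays in a compact set, and extends beyond $\tau$.

So the exponential map at $o$ is defined on a neighbourhood of the closed unit tangent ball. By the local form of the Hopf–Rinow theorem, $\bar B(o,1)$ is the image of that ball, and is compact.

*Step 4: total curvature.* Enlarge the metric outside $\bar B(o,1)$ to make it complete. This leaves the balls $B(o,s)$, for $s\le1$, unchanged. By (10) with $r=1$ and by (12),
$$\int_{B(o,1/2)}K\,dA\le4\pi. \tag{14}$$

The map $E(u)=E_1^uo$ satisfies $ds\le|du|$, so it sends $|u|<1/2$ into $B(o,1/2)$. If $E(u)=E(u')$ for two points of this disc, all the $h_I$ have the same Taylor coefficients at $u$ and at $u'$. Hence $u'-u\in\Pi$. So $E$ is at most $\#\Pi$-to-one on the disc, and (14) proves (a).

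For (b), suppose that the images under $E$ of two of the discs meet. The discs have disjoint projections on the real axis, so some $P\in\Pi$ satisfies $0<\operatorname{Re}P<L/2$. Since $g$ has real Taylor coefficients,
$$g(P+\bar P)=g(\bar P)=\overline{g(P)}=g(0).$$
This contradicts strict monotonicity on $[0,L]$. The images under $E$ are therefore disjoint, and (b) follows from (14) and the pullback description of $K\,dA$. ∎

### B.6. Proof of Lemma 3.7

Cover the unit disc by an absolute number $N_0$ of discs of diameter less than $1/16$. One of them contains at least $\#\Pi/N_0$ elements of $\Pi$. Subtract one of these elements from each of them. By the identity theorem, this gives at least $\#\Pi/N_0$ elements of $\Pi$ of modulus less than $1/16$.

Let $Z$ be the number of zeros of $f$ in $[0,T]$. Translating them by these small periods gives at least $Z\,\#\Pi/N_0$ zeros. They are distinct, because $u+P=u'+P'$ implies $g(u)=g(u')$, and hence $u=u'$. All of them lie within $1/8$ of every point of $[0,T]$.

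Let $\Sigma=\{v\in[0,T]:|f(v)|\ge a\}$ and $\psi=\frac12\log(1+|f|^2)$. For $v\in\Sigma$, apply Jensen's formula to $f$ and Green's formula to $\psi$ on the disc $|u-v|\le1/4$. Since $\log|f|\le\psi$ on its boundary,
$$\frac{Z\,\#\Pi}{N_0}\log2\le\psi(v)-\log|f(v)|+\frac1{2\pi}\int_{|u|<1/2}\log^+\!\Big(\frac1{|u-v|}\Big)\Delta\psi(u)\,dm(u).$$
We have $\psi(v)-\log|f(v)|\le\log(2/a)$. By rearrangement, the average of $\log^+(1/|u-v|)$ over $v\in\Sigma$ is at most $1+\log(2/a)$, for every $u$. Averaging over $\Sigma$ and using Lemma 3.6(a) gives
$$\frac{Z\,\#\Pi}{N_0}\log2\le\log(2/a)+2\,\#\Pi\,\big(1+\log(2/a)\big).$$
Dividing by $\#\Pi\ge1$ concludes the proof. ∎

### B.7. Proof of Theorem 3.8

*Lower bound.* Translate the state so that $y_0=0$. Put
$$\nu=\frac{3\pi sC_{\rm abs}}{T}\log(1/\kappa),\qquad a=(\kappa/\nu)^s.$$
Take $F_1=\kappa$, $F_2(y)=\kappa a\sin(\nu y/\kappa)$, and $F_j=0$ for $j>2$. For small $\kappa$ we have $\|F\|_{C^s}\le\kappa$, and $a\nu\to0$ as $\kappa\to0$. We show that $\operatorname{bias}(F)\ge\kappa aL/20$.

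Rescaling the state preserves $\mathcal A$. So we may take $F_1=1$ and $F_2=a\sin(\nu y)$, and suppose for a contradiction that some $G\in\mathcal A$ has $\delta(F,G)\le aL/20$.

Then $g(u)=\Psi_G([u]_1)$ satisfies $|g(u)-u|\le aL/20$ on $[0,L]$. In particular $G_1(0)>0$, and $G$ has a profile $f$.

For the integers $m\ge0$ with $(m+1)\pi/\nu\le T$, put
$$u_m=(m+\tfrac12)\pi/\nu,\qquad x_m=[u_m]_1[L/2]_2.$$
During the second segment, the solution for $F$ moves by at most $aL/2=o(1/\nu)$. For small $\kappa$, this gives
$$0.4\,aL\le(-1)^m\big(\Psi_F(x_m)-u_m\big)\le0.5\,aL.$$
Hence $\Psi_G(x_m)$ lies in the range of $g$. The point $u_m'=g^{-1}(\Psi_G(x_m))$ is within $aL/10$ of $\Psi_F(x_m)$, so
$$0.3\,aL\le(-1)^m(u_m'-u_m)\le0.6\,aL.$$

Scalar autonomous trajectories are monotone. So the trajectory of $G_2$ stays in the range of $g$, and $\dot u=f(u)$ carries $u_m$ to $u_m'$ in time $L/2$. Thus $f(u_m)$ has sign $(-1)^m$, and the number of zeros of $f$ in $[0,T]$ is at least
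$$T\nu/\pi-2=3sC_{\rm abs}\log(1/\kappa)-2.$$

On the other hand, $\int_{u_0}^{u_0'}du/f=L/2$. The part of $[u_0,u_0']$ on which $f<a/5$ therefore has measure at most $aL/10$. So $f\ge a/5$ on a subset of $[0,T]$ of measure at least $aL/5$. For small $\kappa$, Lemma 3.7 bounds the number of zeros by
$$C_{\rm abs}\log\frac{10}{aL}\le2sC_{\rm abs}\log(1/\kappa).$$
This is a contradiction.

*Upper bound.* Let $p$ be arbitrary. Take a real Schwartz function $\chi$ whose Fourier transform is supported in the unit ball and equals $1$ near $0$. Put $G=F*\chi_\omega$, where $\chi_\omega=\omega^p\chi(\omega\,\cdot)$. Since the moments of $\chi$ of positive order vanish, Taylor's formula gives
$$\|F-G\|_\infty\le C\kappa\omega^{-s}.$$
By the Paley–Wiener theorem, $\chi$ is entire and $\int|\chi(y+i\eta)|\,dy\le Ce^{2\|\eta\|}$. So $G$ is entire, is bounded by $C\kappa$ on $\mathbb R^p$, and satisfies
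$$\|DG(z)\|\le C\kappa e^{2\omega\|\operatorname{Im}z\|}.$$

Set $\sigma=C_1\kappa$ and $\omega=\log(1/\kappa)/(4\sigma)$. For $\kappa\le C_1^{-2}$ and $\|\operatorname{Im}z\|\le\sigma$, integration in the imaginary direction gives
$$\|G_j(z)\|\le C\kappa(1+C_1\sqrt\kappa)\le C_0\kappa,$$
where $C_0\ge1$ does not depend on $C_1$. Choose $C_1=2edC_0$. Applying (9) to $h(z)=z-y$ gives
$$\sup_{y\in\mathbb R^p}\|\Phi^I(y)\|\le\sigma\,k!\,(2d)^{-k},\qquad k=|I|\ge1.$$
Hence (2) holds with sum at most $\|y_0\|+\sigma$, and (3) follows from (6). So $G\in\mathcal A$. By (4), $\operatorname{bias}(F)\le C\kappa\omega^{-s}$, which is the claimed bound. ∎

### B.8. Proof of Theorem 3.9

Let $G^n\in\mathcal A$ satisfy $\delta(F,G^n)\to0$. Write $g,f$ for the functions attached to $F$, and $g_n,f_n$ for those attached to $G^n$. The profile $f_n$ is defined for large $n$, because $g_n\to g$ uniformly and $g$ is nonconstant.

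By monotonicity, $g_n^{-1}\to g^{-1}$ locally uniformly on $g((0,L))$. Testing on the paths $[u]_1[t]_2$ then shows that the flow of $f_n$ converges to the flow of $f$. The convergence is uniform for small times, near each point of $(0,T)$.

Take any three points of $(0,T)$, and small disjoint discs centred at them. By Lemma 3.6(b), along a subsequence, there is one disc whose image under $f_n$ covers at most two thirds of the sphere. The omitted set contains three uniformly separated values. By Montel's theorem, a further subsequence converges on this disc, either to a meromorphic function $f_\infty$ or to $\infty$.

The second case is impossible, since trajectories of $f_n$ would leave a fixed interval in a time tending to zero. In the first case, convergence of the flows gives $f=f_\infty$ at the real points near the centre that are not poles. As $f$ is continuous, the centre is not a pole. So $f$ is analytic at one of any three points, which proves the first claim.

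For density, first add a small constant to $F_1$ to ensure that $F_1(y_0)\ne0$. Choose a smooth compactly supported $\beta$ such that $\beta\circ g$ fails to be analytic at three points of $(0,T)$. Replacing $F_2$ by $F_2+\eta\beta F_1$ changes the profile to $f+\eta\,\beta\circ g$. At each of the three points, this function is analytic for at most one value of $\eta$. Hence arbitrarily small values of $\eta$ give positive bias. ∎

### B.9. Proof of Proposition 3.10

We use Newton's method for differential equations (Bellman and Kalaba, 1965). Choose a polynomial field $P$ within $\eta\le1$ of $F$ in $C^2$, on the ball of radius $\sqrt d(\|F\|_\infty+1)+1$ about $y_0$. Take $\eta$ so small that $\delta(F,P)\le\varepsilon/2$. Let $y$ be the solution for $P$ along an admissible path. The constants in the error bounds below depend neither on $\eta$ nor on the path.

Put $z^0\equiv y_0$, and start every later block at $y_0$. The Picard iterates $dz^{m+1}=P(z^m)\,dx$ stay in the ball and satisfy $\|z^m-y\|_\infty\le C^{m+1}/m!$. After a number of them that depends only on $F$, continue with
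$$dz^{m+1}=\sum_j\big[P_j(z^m)+DP_j(z^m)(z^{m+1}-z^m)\big]\,dx^{(j)}.$$
The bracket minus $P_j(y)$ equals $DP_j(z^m)(z^{m+1}-y)+O(\|z^m-y\|^2)$. Grönwall's lemma gives
$$\|z^{m+1}-y\|_\infty\le C\|z^m-y\|_\infty^2.$$
So $\log_2\log(1/\varepsilon)+O_F(1)$ blocks give error at most $\varepsilon/2$.

Together, the blocks solve a polynomial CDE in which each block is affine in its own state, with coefficients depending on earlier blocks. By induction on the blocks, solutions exist along all complex axis paths. They are bounded by some $A_R$ when $|x|\le R$ and the initial state lies in a fixed bounded set.

Apply Cauchy's estimate to (8) on the polydisc of radius $R/k$. It gives $\|\Phi^I\|\le A_R\,k!\,(e/R)^k$, uniformly on that bounded set. Taking $R=2ed$ proves (2), and (3) follows from (6). ∎
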